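# Stable and unstable horizons of Koopman MPC with terminal conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how long the horizon of model predictive control (MPC) with terminal conditions may be if a bilinear Koopman surrogate is iterated in the lifted space. We consider smooth control-affine systems with an unstable, stabilizable linearization, a small sampling period $h$, and a surrogate without projection or estimation error. The scaled terminal cost has bounded curvature, and the constraints are inactive at the origin. For one input and one simple unstable eigenvalue $\lambda$, let $k_1<k_2<\dots$ be the degrees of the nonlinear terms, if any, in the parametrization of the unstable manifold. We prove that local exponential stability is first lost at the prediction time $(1-1/k_1)\lambda^{-1}\log(1/h)+O(1)$. Each degree opens a window of horizons with an explicit limiting gain, and every odd window is unstable for all weights. For the inverted pendulum, stable and unstable windows alternate. In an example with an invariant dictionary, practical stability fails as well. Correcting the learned input vectors restores local stability for all horizons.

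## I. Introduction

In nominal model predictive control (MPC), terminal conditions make stability independent of the horizon. The horizon can then be increased to enlarge the feasible set or to improve performance. We ask whether this freedom survives when the predictions come from a Koopman surrogate.

We study the scheme of Worthmann, Strässer, Schaller, Berberich, and Allgöwer [1]. It uses SafEDMD [2], a variant of extended dynamic mode decomposition, to learn the Koopman operators of finitely many constant inputs. These are interpolated, with an error of second order in the sampling period, see also [3], and iterated in the lifted space. For an invariant dictionary, [1] establishes practical asymptotic stability, with the required accuracy chosen after the horizon.

Asymptotic stability under small proportional errors has since been shown for state-space surrogates [4], [5] and for stabilizable linear lifted models [6], again for a given horizon. Moldenhauer et al. [7] obtain robustness margins that are uniform in the horizon, but their surrogate evolves in the state space of the plant. Lifted predictions may instead leave the manifold of lifted states. This difficulty is addressed by reprojection [8], [9] or by assuming invariance, see the discussion in [9]. Two further observations are close to our topic. Brunton et al. [10] noted that a quadratic observable can add an uncontrollable unstable eigenvalue. Abuduweili and Liu [11] showed that a controller stabilizing a lifted model may destabilize the plant, and proposed matching the model to the plant at first order.

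In this article, we determine the local MPC gain in the joint limit of fast sampling and logarithmically long horizons, assuming exact learning. Harmonics of the unstable eigenvalues enter the predictions with vanishing amplitudes, but they turn into constraints on the input, one after another. For single-input systems with one simple unstable eigenvalue, this yields the critical horizon up to a bounded prediction time, and a parity law beyond it. In particular, the uniformity in [7] does not extend to lifted predictions, even with an invariant dictionary and exact data. To our knowledge, neither the thresholds nor the alternation of stability has been described before.

Sections II and III specify the surrogate and the controller. Section IV contains the analysis and a remedy. Two examples are treated in Section V, and Section VI concludes.

**Notation:** We write $h$ for the sampling period, $N$ for the horizon, and $T=Nh$. A sequence $(v_j)_{j=0}^{N-1}$ is identified with the function equal to $v_j$ on $[jh,(j+1)h)$ and to zero after $T$. Its $L^q$-norm is $\|v\|_q$. The symbol $[\epsilon^k]$ extracts the $k$th Taylor coefficient at $\epsilon=0$. Constants $C$ are independent of $h$ and $N$. LES stands for locally exponentially stable.

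## II. The SafEDMD surrogate under exact learning

Consider the system
$$\dot x=g_0(x)+\sum_{i=1}^m g_i(x)u_i$$
with $g_i\in C^\infty(\mathbb R^n,\mathbb R^n)$ and $g_0(0)=0$, assumed forward complete for constant inputs. Let $f_u=f(\cdot,u)$ be its time-$h$ map for the constant input $u$, and let $\varphi_t$ be the flow of $g_0$. Put $F=Dg_0(0)$ and $G=[g_1(0)\ \cdots\ g_m(0)]$. Throughout, $(F,G)$ is stabilizable and
$$\lambda:=\max\operatorname{Re}\operatorname{spec}F>0 .$$

The dictionary $\Phi=(1,\widehat\Phi)$ consists of linearly independent $C^2$-functions with span $\mathbb V$. The first $n$ components of $\widehat\Phi$ are the state coordinates, and $\widehat\Phi(0)=0$. For $v\in\mathcal E=\{0,e_1,\dots,e_m\}$, SafEDMD fits $\Phi\circ f_v\approx K_v\Phi$ to noise-free samples by least squares, with the structure
$$K_0=\begin{bmatrix}1&0\\0&A\end{bmatrix},\qquad K_{e_i}=\begin{bmatrix}1&0\\b_i&B_i\end{bmatrix}.$$
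With $K_u=K_0+\sum_i u_i(K_{e_i}-K_0)$ and $\Pi=[0\ I_n\ 0]$, the prediction for an input sequence $(u_j)$ is
$$\bar x_j=\Pi K_{u_{j-1}}\cdots K_{u_0}\Phi(x).\tag{1}$$

**Assumption II.1 (Exact learning).** The regressor matrices have full row rank. The space $\mathbb V$ contains the components of $f_{v_{j-1}}\circ\dots\circ f_{v_0}$ for all $j\le N$ and $v_0,\dots,v_{j-1}\in\mathcal E$.

The condition on $\mathbb V$ follows from the invariance assumed in [1]. It does not restrict the plant: for given $h$ and $N$, the finitely many listed functions can be included in the dictionary.

**Lemma II.2.** *Under Assumption II.1, the prediction (1) depends neither on the dictionary nor on the data. Its linearization at zero state and input is*
$$z_j=e^{Fjh}x+h\sum_{l<j}\kappa_{j-1-l}u_l,\qquad \kappa_je_i=h^{-1}\varphi_{jh}(f(0,e_i)).\tag{2}$$

*Proof.* Let $\psi=a^\top\Phi$ and $\psi\circ f_v\in\mathbb V$. Least squares is linear in the targets and, by the rank condition, reproduces targets in the span of the regressors. Hence $a^\top K_v\Phi=\psi\circ f_v$. For $v=0$, we use here that $\psi\circ f_0-\psi(0)$ vanishes at the origin and thus lies in the span of $\widehat\Phi$.

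By induction, (1) is exact for inputs in $\mathcal E$. Being affine in each $u_l$, it is determined by these values. For zero input, it equals $\varphi_{jh}(x)$. If $x=0$ and $u_l=\epsilon e_i$, $l<j$, is the only nonzero input, it equals $\epsilon\varphi_{(j-1-l)h}(f(0,e_i))$. This gives (2). ∎

Thus, even infinitesimal inputs are predicted with the *nonlinear* response of the plant to a unit pulse of length $h$.

## III. The MPC scheme and its local gain

Let $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Let $\mathbb U,\mathbb X_1,\dots,\mathbb X_N$ be compact sets containing the origin in their interiors. They may depend on $h$ and $N$, and $\mathbb X_N$ is the terminal region. This covers nominal constraints, and tightened ones as long as the origin remains interior.

**Algorithm III.1.** At each sampling instant:

1. Measure the state $x$.
2. Using (1), minimize
$$J=h\sum_{j=0}^{N-1}\ell(\bar x_j,u_j)+V_h(\bar x_N)$$
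subject to $u_j\in\mathbb U$ and $\bar x_{j+1}\in\mathbb X_{j+1}$ for $0\le j<N$.
3. Apply the first element of a minimizer.

This is the cost of [1] multiplied by $h$, so that the sum approximates an integral.

**Assumption III.2 (Terminal cost).** The function $V_h\ge0$ is $C^2$, $V_h(0)=0$, and $P_h=\frac12D^2V_h(0)$ remains bounded as $h\to0$. For every $x$ near the origin, there is $u$ with
$$V_h(f(x,u))+h\ell(x,u)\le V_h(x).\tag{3}$$

For small $h$, an example is twice the value function of the linear-quadratic regulator (LQR) for $(F,G,Q,R)$.

**Lemma III.3.** *Let Assumptions II.1 and III.2 hold. Near the origin, the MPC feedback is unique, $C^1$, and equal to $-L_{h,N}x+o(\|x\|)$. Here, $-L_{h,N}x$ is the first element of the minimizer of*
$$I(u)=h\sum_{j=0}^{N-1}\ell(z_j,u_j)+\|z_N\|_{P_h}^2\tag{4}$$
*subject to (2). Suppose $L_{h,N}\to L$ along a sequence with $h\to0$. Then the origin of the closed loop is eventually LES if $F-GL$ is Hurwitz, and eventually unstable if $F-GL$ has an eigenvalue with positive real part.*

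*Proof.* Fix $h$ and $N$. For small $x$, the zero input is feasible, and its cost tends to zero with $x$. Since $J\ge h\sum\|u_j\|_R^2$, all minimizers tend to zero, where the constraints are inactive. The quadratic Taylor polynomial of $J$ is (4), which is strictly convex in $u$. The implicit function theorem gives the first claim.

The closed-loop Jacobian is $e^{hF}-\int_0^he^{Ft}dt\,GL_{h,N}=I+h(F-GL)+o(h)$. This gives the second claim. ∎

## IV. Analysis of long horizons and correction of the surrogate

We first identify the limit of $L_{h,N}$, then deduce the stability windows, and finally modify the surrogate.

### A. The limiting gain

Let $Y_k(t)$ be the matrix with columns $[\epsilon^k]\varphi_t(\epsilon Ge_i)$. Then $Y_1=e^{Ft}G$. For $k\ge2$, each column satisfies
$$\dot y_k=Fy_k+[\epsilon^k]\,g_0\Big(\sum_{l<k}\epsilon^ly_l\Big),\qquad y_k(0)=0.\tag{5}$$
By induction, $Y_k(t)=\sum_\rho Z_{k,\rho}(t)e^{\rho t}$ with polynomial coefficients $Z_{k,\rho}$, where each $\rho$ is a sum of at most $k$ eigenvalues of $F$.

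**Definition IV.1 (Harmonics).** A *harmonic of order* $k\ge2$ is a number $\rho$ with $Z_{k,\rho}\ne0$ and $\operatorname{Re}\rho>(k-1)\lambda$. Let $\nu=\deg Z_{k,\rho}$. Along a sequence with $h\to0$ and $T\to\infty$, we call $\rho$

- *active* if $h^{k-1}T^{-\nu}e^{T\operatorname{Re}\rho}\to\infty$,
- *dormant* if $h^{k-1}T^{\nu}e^{T\operatorname{Re}\rho}\to0$.

Since $\operatorname{Re}\rho\le k\lambda$, the order is determined by $\rho$. For a finite set $S$ of harmonics closed under conjugation, choose a real minimal realization
$$\sum_{\rho\in S}Z_{k,\rho}(t)e^{\rho t}=Ee^{Ht}\Gamma,$$
where $H$ has one diagonal block for each order. The limit problem is
$$\min\int_0^\infty\ell(\xi,u)\,dt\quad\text{s.t.}\quad\dot\xi=F\xi+Gu,\quad\xi(0)=x,\quad\int_0^\infty e^{-Ht}\Gamma u\,dt=0.\tag{6}$$

Put $\mathcal A=\operatorname{diag}(F,H)$, $\mathcal B=[G^\top\ \Gamma^\top]^\top$, and $\mathcal Q=\operatorname{diag}(Q,0)$. As $F$ and $H$ have disjoint spectra, $(\mathcal A,\mathcal B)$ is stabilizable. Moreover, $(\mathcal A,\mathcal Q)$ has no unobservable eigenvalue on the imaginary axis. These two conditions guarantee a stabilizing solution $\mathcal P$ of the algebraic Riccati equation for $(\mathcal A,\mathcal B,\mathcal Q,R)$ [12, Ch. 13]. Write $\mathcal L=R^{-1}\mathcal B^\top\mathcal P$ and $\mathcal A_c=\mathcal A-\mathcal B\mathcal L$.

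For $u\in L^2$, the integral constraint in (6) says precisely that the solution of $\dot\omega=H\omega+\Gamma u$, $\omega(0)=0$, lies in $L^2$. Completing the square therefore shows that (6) has the unique minimizer
$$u^\star(t)=-\mathcal Le^{\mathcal A_ct}\zeta_0,\qquad\zeta_0=(x,0).$$
Let $\xi^\star$ be its state and $I^\star$ its cost. Define $L_S$ by $u^\star(0)=-L_Sx$. In particular, $L_\emptyset$ is the LQR gain.

**Theorem IV.2.** *Let Assumptions II.1 and III.2 hold along a sequence $(h,N)$ with $h\to0$ and $\limsup\lambda T/\log(1/h)<1$.*

*(a) If $T\to\infty$ and every harmonic is active or dormant, then the set $S$ of active harmonics is finite and $L_{h,N}\to L_S$.*

*(b) If $T$ is bounded, then the origin is eventually LES.*

*Proof.* We prove (a) in four steps.

*Step 1: The pulse response.* Choose $\lambda'>\lambda$ and $\delta\in(0,1)$ such that eventually $he^{\lambda'T}\le h^\delta$, and fix an integer $d\ge1/\delta$. All harmonics of order above $d$ are dormant, so $S$ is finite.

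Fix a column $i$ and set $\tilde y=\sum_{k\le d}h^ky_k$. This is a polynomial in $\epsilon=he^{\lambda't}\le h^\delta$ with the bounded coefficients $e^{-k\lambda't}y_k(t)$. By (5) and Taylor's theorem,
$$\|g_0(\tilde y)-\dot{\tilde y}\|\le C\epsilon^{d+1}\le Ch^2e^{\lambda't}\quad\text{on }[0,T].$$
The difference $\Delta(t)=\varphi_t(f(0,e_i))-\tilde y(t)$ satisfies $\Delta(0)=O(h^2)$. As long as $\|\Delta\|\le h^\delta$, we have
$$\|\dot\Delta-F\Delta\|\le Ch^\delta\|\Delta\|+Ch^2e^{\lambda't}.$$
Since $\|e^{Ft}\|\le Ce^{\lambda't}$ and $h^\delta T\to0$, Gronwall's inequality gives
$$\|\Delta(t)\|\le C(1+T)h^2e^{\lambda't}\le C(1+T)h^{1+\delta}.$$
This is $o(h^\delta)$, so the estimate holds on all of $[0,T]$. Consequently,
$$\kappa_j=\sum_{k\le d}h^{k-1}Y_k(jh)+O((1+T)h^\delta).$$
For $k\ge2$, the terms whose exponents are not harmonics are $O(h^\delta)$. Dormant terms tend to zero in $L^1$ and $L^\infty$. Therefore,
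$$\kappa_j=e^{Fjh}G+ED_he^{Hjh}\Gamma+r_j,\qquad\|r\|_1+\|r\|_\infty\to0,$$
where $D_h$ multiplies the block of order $k$ by $h^{k-1}$. Clearly, $D_h\to0$ and $D_hH=HD_h$. By minimality, the largest Jordan block for $\rho$ has size $\nu+1$. Activity thus yields
$$D_h^{-1}e^{-HT}\to0.\tag{7}$$
With $\zeta=(\xi,\omega)$ starting at $\zeta_0=(x,0)$, the predictor (2) becomes
$$\zeta_{j+1}=e^{h\mathcal A}\zeta_j+h\mathcal Bu_j,\qquad z_j=\xi_j+ED_h\omega_j+(r*u)_j,\tag{8}$$
where $(r*u)_j=h\sum_{l<j}r_{j-1-l}u_l$. By Young's inequality, $\|r*u\|_2$ and $(r*u)_N$ tend to zero whenever $u$ is bounded in $L^1$ or in $L^2$.

*Step 2: An upper bound.* Let $\mathcal M_h=e^{h\mathcal A}-h\mathcal B\mathcal L=I+h\mathcal A_c+O(h^2)$. In a Lyapunov norm for $\mathcal A_c$, we have $\|\mathcal M_h\|\le e^{-\eta h}$ for some $\eta>0$ and all small $h$. By dominated convergence, $(\mathcal M_h^j)_j$ tends to $e^{\mathcal A_ct}$ in $L^2$. Hence the cost (4) of $u_j=-\mathcal L\zeta_j$ tends to $I^\star$, and $\limsup\min I\le I^\star$.

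*Step 3: Weak convergence.* Let $u$ minimize (4). By Step 2, $\|u\|_2$, $\|z\|_2$, and $\|z_N\|_{P_h}$ are bounded. Take any subsequence with $u\rightharpoonup u^\infty$ in $L^2$. On compact intervals, $\zeta$ converges pointwise and boundedly to the continuous-time solution $(\xi^\infty,\omega^\infty)$ driven by $u^\infty$. Thus $z\rightharpoonup\xi^\infty$, and lower semicontinuity gives $\int_0^\infty\ell(\xi^\infty,u^\infty)\,dt\le I^\star$.

It remains to verify the integral constraint. The vector $(\xi_j,D_h\omega_j)$ obeys the recursion in (8) with $\Gamma$ replaced by $D_h\Gamma$. Its output under $[I\ E]$ is $z-r*u$, which is bounded in $L^2$. The pair $(\mathcal A,[I\ E])$ is observable, because both blocks are observable and have disjoint spectra.

Over the last $\lceil1/h\rceil$ steps, the forced response is bounded by $C\|u\|_2$, and the sampled observability Gramians converge to a positive definite matrix. The state at the start of these steps is therefore bounded, and so is $D_h\omega_N$. By (7),
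$$h\sum_{j<N}e^{-H(j+1)h}\Gamma u_j=e^{-HT}\omega_N\to0.$$
The left-hand side tends to $\int_0^\infty e^{-Ht}\Gamma u^\infty dt$. So $u^\infty$ solves (6), and uniqueness gives $(z,u)\rightharpoonup(\xi^\star,u^\star)$ along the whole sequence.

*Step 4: The first input.* Fix $a\in\mathbb R^m$. Consider the variation $u_0'=a/h$ and $u_j'=-\mathcal L\zeta_j'$ for $j\ge1$. Its state is $\zeta_0'=0$, $\zeta_j'=\mathcal M_h^{j-1}\mathcal Ba$. Denote its output in (8) by $z'$. Stationarity of $u$ reads
$$a^\top Ru_0+h\sum_{j=1}^{N-1}\big(z_j^\top Qz_j'+u_j^\top Ru_j'\big)+z_N^\top P_hz_N'=0.$$
Since $u'$ is bounded in $L^1$, the term $r*u'$ is negligible. Hence $z_N'\to0$, and the last term vanishes in the limit. Moreover, $z'$ and $(u_j')_{j\ge1}$ converge strongly in $L^2$. By Step 3, the middle term tends to
$$\zeta_0^\top\int_0^\infty e^{\mathcal A_c^\top t}(\mathcal Q+\mathcal L^\top R\mathcal L)e^{\mathcal A_ct}dt\;\mathcal Ba=\zeta_0^\top\mathcal P\mathcal Ba.$$
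Thus $u_0\to-\mathcal L\zeta_0=-L_Sx$, which proves (a).

*Proof of (b).* We use the classical monotonicity argument for Riccati equations [13]. It suffices to treat subsequences with $T\to T_*$ and $P_h\to P_*$. Put
$$\mathcal R(P)=F^\top P+PF-PGR^{-1}G^\top P+Q.$$
For fixed $h$, an input satisfying (3) at $\epsilon x$ is $O(\epsilon)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives
$$\min_v\Big(\big\|e^{hF}x+\textstyle\int_0^he^{Ft}dt\,Gv\big\|_{P_h}^2+h\ell(x,v)\Big)\le\|x\|_{P_h}^2.$$
Expanding in $h$ yields $\mathcal R(P_*)\preceq0$. Let $\dot P=\mathcal R(P)$ with $P(0)=P_*$. Since $\dot P$ solves a homogeneous Lyapunov differential equation, $\mathcal R(P(T_*))\preceq0$. Together with $P(T_*)\succeq0$ and $Q\succ0$, this makes $F-GL$ Hurwitz for $L=R^{-1}G^\top P(T_*)$.

For the kernel $e^{Fjh}G$, problem (4) is solved by a Riccati recursion. This is a consistent one-step scheme for $\dot P=\mathcal R(P)$, so its gain tends to $L$. The actual kernel differs by $O(h)$, uniformly for bounded $T$. By uniform convexity, the minimizer changes by $O(h)$ in $L^2$. The stationarity condition
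$$Ru_0=-h\sum_{j=1}^{N-1}\kappa_{j-1}^\top Qz_j-\kappa_{N-1}^\top P_hz_N$$
then shows that $u_0$ changes by $O(h)$. Hence $L_{h,N}\to L$, and Lemma III.3 applies. ∎

All harmonics are dormant if $\limsup\lambda T/\log(1/h)<1/2$. Arguing by subsequences, we obtain a guarantee for any number of inputs and unstable eigenvalues: for each $\tau<1/2$ and all small $h$, every horizon with $\lambda T\le\tau\log(1/h)$ renders the origin LES.

### B. Stability windows

For a single input, the limiting gain has a closed form. The proof is a minimum-norm interpolation argument, as is familiar from $H^2$ control with right half-plane zeros [12]. Write $\chi_S(s)=\det(sI-F+GL_S)$.

**Proposition IV.3.** *Let $m=1$ and $\Theta(s)=\det(sI+H)/\det(sI-H)$. Then*
$$L_S=L_\emptyset\,\Theta(F),\qquad\chi_S(\mu)=\Theta(\mu)\chi_\emptyset(\mu)\quad\text{for all }\mu\in\operatorname{spec}F.\tag{9}$$

*Proof.* Let $L=L_\emptyset$, $q(s)=\det(sI-H)$, and $\tilde q(s)=\det(sI+H)$. The substitution $v=u+L\xi$ maps the inputs of finite cost bijectively onto $L^2$. The cost becomes a constant plus $R\|v\|_2^2$. For $\operatorname{Re}s>\lambda$, the Laplace transforms satisfy
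$$\hat v(s)=\frac{\chi_\emptyset(s)}{\det(sI-F)}\,\hat u(s)+L(sI-F)^{-1}x,$$
and the quotient has no zeros there. Since $\Gamma$ is cyclic for $H$, the constraint $\hat u(H)\Gamma=0$ means that $\hat u$ vanishes at the roots of $q$, with multiplicity. Equivalently, $\hat v-L(sI-F)^{-1}x$ does. This holds for
$$\hat v^\star(s)=L(sI-F)^{-1}\big(I-\Theta(F)/\Theta(s)\big)x.$$
The matrix polynomial $\tilde q(s)q(F)-q(s)\tilde q(F)$ is divisible by $sI-F$. Thus $\hat v^\star$ is strictly proper with denominator $\tilde q$. So $v^\star$ is a combination of the functions $t^le^{-\rho t}$, with $l$ below the multiplicity of the root $\rho$ of $q$. It is therefore orthogonal to differences of feasible $v$, and hence optimal. Finally,
$$u^\star(0)=\lim_{s\to\infty}s\hat v^\star(s)-Lx=-L\Theta(F)x.$$
The second identity follows from $\chi_S(\mu)=L\Theta(F)\operatorname{adj}(\mu I-F)G$ and $F\operatorname{adj}(\mu I-F)=\mu\operatorname{adj}(\mu I-F)$. ∎

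Now suppose that $m=1$, that $\lambda$ is an algebraically simple eigenvalue, and that no other eigenvalue has positive real part. Define
$$w_1=\lim_{t\to\infty}e^{-\lambda t}e^{Ft}G,\qquad(k\lambda I-F)w_k=[\epsilon^k]\,g_0\Big(\sum_{l<k}w_l\epsilon^l\Big),\quad k\ge2.\tag{10}$$
The series $W(\epsilon)=\sum_kw_k\epsilon^k$ formally solves $g_0(W)=\lambda\epsilon W'$. It is the standard parametrization of the unstable manifold [14]. Let $k_1<k_2<\dots$ be the indices $k\ge2$ with $w_k\ne0$, and put
$$T_i(h)=\Big(1-\frac1{k_i}\Big)\frac{\log(1/h)}{\lambda}.$$
If there are exactly $i$ such indices, set $T_{i+1}(h)=\tau\lambda^{-1}\log(1/h)$ with any fixed $\tau<1$. *Window $i$ with margin $c$* is the set of horizons satisfying
$$T_i(h)+c\le Nh\le T_{i+1}(h)-c,$$
where the lower bound is omitted for $i=0$.

**Theorem IV.4.** *Let Assumptions II.1 and III.2 hold and $m=1$. Let $\lambda$ be algebraically simple and the only eigenvalue of $F$ with positive real part. For each window index $i$, there are $c,h_0>0$ such that the following holds for $h\le h_0$ throughout window $i$ with margin $c$.*

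*(i) If $i=0$, the origin is LES.*

*(ii) If $i$ is odd, the origin is unstable. The spectral radius of the closed-loop Jacobian exceeds the open-loop value $e^{\lambda h}$.*

*(iii) Suppose that the other eigenvalues have negative real parts and $\sum_l1/k_l=\infty$. If $i$ is even and sufficiently large, the origin is LES.*

*Proof.* The only possible harmonic of order $k$ is $k\lambda$. Induction in (5) gives $e^{-k\lambda t}Y_k(t)\to w_k$, so $Z_{k,k\lambda}\equiv w_k$.

If a claim failed for all $c$ and $h_0$, it would fail along a sequence in window $i$ with $h\to0$ and $c\to\infty$. For $i=0$, pass to a subsequence on which $T$ is bounded or tends to infinity. The bounded case is excluded by Theorem IV.2(b). In all remaining cases, the identity
$$h^{k_l-1}e^{k_l\lambda T}=e^{k_l\lambda(T-T_l)}$$
shows that $S=\{k_1\lambda,\dots,k_i\lambda\}$ is active and all other harmonics are dormant. Hence
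$$L_{h,N}\to L_\emptyset\Theta_i(F),\qquad\Theta_i(s)=\prod_{l\le i}\frac{s+k_l\lambda}{s-k_l\lambda}.\tag{11}$$
By Lemma III.3, it suffices to locate the roots of $\chi_S$. The polynomial $\chi_\emptyset$ is Hurwitz, which proves (i).

Next, $\chi_\emptyset(\lambda)>0$ and
$$\Theta_i(\lambda)=(-1)^i\prod_{l\le i}\frac{k_l+1}{k_l-1}.$$
For odd $i$, (9) gives $\chi_S(\lambda)<0$. The monic polynomial $\chi_S$ thus has a real root $\lambda_*>\lambda$. The Jacobian has an eigenvalue $1+h\lambda_*+o(h)$, which proves (ii).

For (iii), choose coordinates with $F=\operatorname{diag}(\lambda,F_-)$. Let $G_-$ and $L_-$ be the corresponding blocks of $G$ and $L_\emptyset$. Then
$$\frac{\chi_S(s)}{\det(sI-F_-)}=(s-\lambda)(1+\delta_i(s))+\gamma\Theta_i(\lambda),$$
where $\gamma=\chi_\emptyset(\lambda)/\det(\lambda I-F_-)>0$ and $\delta_i(s)=L_-\Theta_i(F_-)(sI-F_-)^{-1}G_-$.

Divergence of $\sum1/k_l$ gives $\Theta_i(\lambda)\to+\infty$ along even $i$. It also gives $\Theta_i\to0$ locally uniformly on $\operatorname{Re}s<0$, because there
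$$\Big|\frac{s+\rho}{s-\rho}\Big|^2=1-\frac{4\rho|\operatorname{Re}s|}{|s-\rho|^2}\qquad(\rho>0).$$
Thus $\Theta_i(F_-)\to0$, and $\delta_i\to0$ uniformly on $\operatorname{Re}s\ge0$. A root in that half-plane would satisfy $s=\lambda-\gamma\Theta_i(\lambda)/(1+\delta_i(s))$. For large even $i$, the right-hand side has negative real part, a contradiction. ∎

If $k_1$ exists, the shortest prediction time at which local exponential stability fails is therefore $T_1(h)+O(1)$. The weights and the terminal cost affect only the bounded term.

### C. A correction that works for all horizons

The harmonics are excited because $b_i$ need not be tangent to the manifold of lifted states. Tangency is the input part of the matching condition of [11], and reprojection is taken from [8]. Our analysis shows that either device removes the restriction on the horizon.

**Proposition IV.5.** *Let Assumptions II.1 and III.2 hold, with any $m$. Either replace each $b_i$ by $D\widehat\Phi(0)[I_n\ 0]b_i$, or predict with $\bar x_{j+1}=\Pi K_{u_j}\Phi(\bar x_j)$. Then there is $h_0>0$, independent of $N$, such that the origin is LES for $h\le h_0$.*

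*Proof.* The proof of Lemma II.2 gives $[I_n\ 0]A^j\widehat\Phi=\varphi_{jh}$ for $j\le N$ and $[I_n\ 0]b_i=f(0,e_i)$. Both modified predictors therefore have a linearization of the form (2) with $\kappa_j=e^{Fjh}\widetilde G$, where $\widetilde Ge_i=f(0,e_i)/h$. In particular, $\widetilde G=G+O(h)$.

This is (8) with $S=\emptyset$, $r=0$, and $\widetilde G$ in place of $G$. Steps 2–4 use no upper bound on $T$. They give $L_{h,N}\to L_\emptyset$ whenever $h\to0$ and $T\to\infty$. The proof for bounded $T$ is unchanged. Any sequence of counterexamples with $h\to0$ would have a subsequence of one of these two types. ∎

The first modification keeps the surrogate bilinear and needs no further data.

## V. Examples

### A. The inverted pendulum

Consider the plant simulated in [1],
$$\dot x_1=x_2,\qquad\dot x_2=9.81\sin x_1-0.5x_2+u,$$
with eigenvalues $\lambda\approx2.892$ and $\lambda_-\approx-3.392$. The next result concerns exact learning, not the small dictionaries used in those simulations.

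**Corollary V.1.** *Under Assumptions II.1 and III.2, the thresholds are given by*
$$\frac{\lambda T_i(h)}{\log(1/h)}=\frac23,\ \frac45,\ \frac67,\ \dots$$
*For all $Q,R\succ0$ and each $i$, with sufficiently large margin and small $h$, the origin is LES in window $i$ if $i$ is even and unstable if $i$ is odd.*

*Proof.* We have $w_k=(a_k,k\lambda a_k)$ with $a_1=1/(\lambda-\lambda_-)>0$, and (10) reads
$$\det(k\lambda I-F)\,a_k=9.81\,[\epsilon^k]\sin\Big(\sum_{l<k}a_l\epsilon^l\Big).$$
The determinant is positive for $k\ge2$, and the even coefficients vanish. For odd $k$, the numbers $(-1)^{(k-1)/2}a_k$ satisfy the same recursion with $\sinh$ in place of $\sin$, so they are positive. Hence $k_i=2i+1$ and $\Theta_i(\lambda)=(-1)^i(i+1)$.

By the proof of Theorem IV.4, it remains to show that $\chi_S$ is Hurwitz for even $i\ge2$. By (9), the affine polynomial $\chi_S-\chi_\emptyset$ takes the values
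$$\alpha=i\chi_\emptyset(\lambda),\qquad\alpha_-=(\Theta_i(\lambda_-)-1)\chi_\emptyset(\lambda_-)$$
at $\lambda$ and $\lambda_-$. Since $\lambda\le|\lambda_-|\le\sqrt2\lambda$, we have $0<\Theta_i(\lambda_-)<1$. As $\chi_\emptyset$ is quadratic with positive coefficients,
$$|\alpha_-|\le\chi_\emptyset(|\lambda_-|)\le2\chi_\emptyset(\lambda)\le\alpha.$$
Therefore,
$$\chi_S(s)-\chi_\emptyset(s)=\frac{(\alpha-\alpha_-)s+\alpha|\lambda_-|+\alpha_-\lambda}{\lambda-\lambda_-}$$
has nonnegative coefficients. The quadratic $\chi_S$ has positive coefficients and is Hurwitz. ∎

Thus, as $h\to0$, the number of times that stability is lost and regained with increasing horizon tends to infinity.

### B. Loss of practical stability with an invariant dictionary

An unstable origin could still be practically stable. We exclude this for the system
$$\dot x_1=x_1+u,\qquad\dot x_2=-x_2+3x_1^2+2x_1u.$$
Here, $y=x_2-x_1^2$ satisfies $\dot y=-y$. Hence the dictionary $\Phi=(1,x_1,x_2,x_1^2)$ is invariant, and so is the parabola $y=0$.

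Take data of full rank, $Q=I$, $R=1$, $\mathbb U=[-1,1]$, and $V_h=p\|\widehat\Phi\|^2$ with $p\ge3$. For $p=3$ and $u=-3x_1$, the function $(V_h(f(x,u))-V_h(x))/h+\ell(x,u)$ is smooth in $(x,h)$ and vanishes to second order at $x=0$. Its quadratic part at $h=0$ is $-2x_1^2-5x_2^2$. So (3) holds on a fixed sublevel set $\mathbb X_f$ of $\|\widehat\Phi\|$ for all small $h$, and then for all $p\ge3$.

Let $\beta=e^h-1$. The surrogate predicts $x_1$ and $y$ exactly. In the update of $x_1^2$, it replaces $\beta^2u^2$ by $\beta^2u$. The prediction error is therefore $(0,\beta\omega_j)$, where
$$\omega_{j+1}=e^{2h}\omega_j+\beta(u_j-u_j^2),\qquad\omega_0=0.$$
Over the whole horizon, its norm is at most $\vartheta:=\beta e^{2T}$.

**Theorem V.2.** *Suppose that all $\mathbb X_j$ contain the ball of radius $r_0>0$ around the origin. There is $c>0$, depending only on $r_0$, with the following property. Let*
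$$h\le1/c,\qquad T\ge c,\qquad3\le p\le T,\qquad p\vartheta^2\ge c.$$
*Then, at every $x=(\sigma,\sigma^2)$ with $0<|\sigma|\le1/c$, the MPC problem is feasible and each minimizer satisfies $u_0/\sigma>0$. Every closed-loop trajectory starting at such a point leaves the strip $|x_1|\le1/c$.*

*Proof.* The last claim follows from the others, since the parabola is invariant and $|x_1^+|\ge e^h|x_1|$. It suffices to consider an arbitrary sequence of instances with $c\to\infty$ and to prove eventual feasibility and $u_0/\sigma\to3(1+\sqrt2)$.

With $\zeta=(\xi,\omega)$, $\mathcal A=\operatorname{diag}(1,2)$, and $\mathcal B=(1,1)^\top$, the predictions satisfy
$$\zeta_{j+1}=e^{h\mathcal A}\zeta_j+\beta(\mathcal Bu_j-e_2u_j^2),\qquad\zeta_0=\sigma e_1,\qquad\bar x_j=(\xi_j,\xi_j^2+\beta\omega_j).\tag{12}$$
We use the notation of (6) for the scalar data $F=G=Q=R=\Gamma=x=1$ and $H=2$. The computation in Proposition IV.3 gives $u^\star(0)=3(1+\sqrt2)$.

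For $u_j=-\mathcal L\zeta_j$, the Lyapunov norm of Step 2 gives $\|\zeta_j\|\le C|\sigma|e^{-\eta jh}$, after decreasing $\eta$. This input is eventually feasible. Since $p\le T$, its cost divided by $\sigma^2$ tends to $I^\star$. Minimizers exist by compactness, and they satisfy
$$\|u\|_2+\|\bar x\|_2\le C|\sigma|,\qquad\|\bar x_N\|+|\beta\omega_N|\le C|\sigma|/\sqrt p.$$
Consequently,
$$\frac\beta\sigma\sum_{j<N}e^{-2(j+1)h}(u_j-u_j^2)=\frac{e^{-2T}\omega_N}{\sigma}=O\Big(\frac1{\vartheta\sqrt p}\Big)\to0.$$
The quadratic terms contribute $O(\sigma)$. As in Step 3, every weak limit of $u/\sigma$ is feasible and optimal for (6), so $(\xi,u)/\sigma\rightharpoonup(\xi^\star,u^\star)$. Solving (12) backwards from $j=N$ gives $\|\bar x_j\|\le C|\sigma|$ for all $j$. The state constraints are thus eventually inactive.

Consider the variation with $u_0'=1/h$. For $j\ge1$, set $u_j'=-\mathcal L\zeta_j'$ if $|u_j|<1$, and $u_j'=0$ otherwise. Here, $\zeta'$ solves (12) linearized along the minimizer. Then
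$$\zeta_1'=\tfrac\beta h(\mathcal B-2u_0e_2),\qquad\zeta_{j+1}'=(\mathcal M_h+h\Lambda_j)\zeta_j',\qquad\|\Lambda_j\|\le C(h+|u_j|).$$
Since $h\sum_{l<j}|u_l|\le C|\sigma|\sqrt{jh}$, we obtain $\|\zeta_j'\|\le Ce^{-\eta jh/2}$. The derivative $J'$ of the cost in the direction $u'$ satisfies
$$\frac{J'}{2\sigma}=\frac{u_0}\sigma+\frac h\sigma\sum_{j=1}^{N-1}(\xi_j\xi_j'+u_ju_j')+O\big(|\sigma|+h+\sqrt T e^{-\eta T/2}\big),\tag{13}$$
and the middle term is bounded. If $|u_0|=1$, then $-u_0u'$ is a feasible direction with derivative $-2+O(\sigma)$, which contradicts optimality. Hence $|u_0|<1$, $J'=0$, and $u_0=O(\sigma)$.

It follows that $\zeta_1'\to\mathcal B$ and $\zeta'\to e^{\mathcal A_ct}\mathcal B$ in $L^2$. The saturated steps have total duration $O(\sigma^2)$, so $(u_j')_{j\ge1}\to-\mathcal Le^{\mathcal A_ct}\mathcal B$ in $L^2$ as well. Passing to the limit in (13) as in Step 4 gives $u_0/\sigma\to u^\star(0)$. ∎

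**Remark V.3 (Constraint tightening).** With $p=3$, nominal constraints, and small $h$, Theorem V.2 applies to all $T\ge\frac12\log(1/h)+C$. A worst-case tightening as in [1] can empty the constraint sets at such horizons. However, a valid tightening need not prevent the instability.

To see this, choose $r_0$ such that $\mathbb X_f$ contains the ball of radius $2r_0$. Fix any $\vartheta_0\in(0,r_0/2]$, let $p=\max\{3,c/\vartheta_0^2\}$, and take the smallest $N$ with $\vartheta\ge\vartheta_0$. For all small $h$, every prediction is within $2\vartheta_0$ of the true trajectory. The sets tightened by this radius still satisfy the hypothesis of the theorem. Nevertheless, trajectories escape to the distance $1/c$, which depends on neither $h$ nor $\vartheta_0$. This is consistent with [1], where the horizon and the terminal cost are fixed before the accuracy.

## VI. Conclusions and outlook

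Under exact learning and fast sampling, the interpolation of Koopman operators alone can limit the horizon of MPC with terminal conditions. For single-input systems with one simple unstable eigenvalue, we located the critical horizon up to a bounded prediction time and proved instability in all odd windows. For the inverted pendulum, all even windows are stable. Tangential input vectors or reprojection restore local stability for every horizon.

The general theorems on the uncorrected surrogate are local and cover $\lambda T\le\tau\log(1/h)$ with $\tau<1$. Longer horizons, and the size of the domains of attraction in the even windows, remain open.
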